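# Simplex Constrained Support Recovery via Certified Tail Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

We study variable selection in a linear model whose coefficient vector lies in the probability simplex. Chen, Zhu, Zhu and Wang (2025) recover the support under mutual incoherence when each of the $s^*$ nonzero weights exceeds a multiple of $\sigma\sqrt{s^*\log p\log\log n/n}$. We give a polynomial-time procedure that needs only restricted strong convexity and weights above a level $b_0$ of order $\sigma\sqrt{\log p/n}$. Its output is also certified: for every design and every weight vector, sparse or not, it selects no irrelevant variable with probability $1-O(p^{-3})$. A guarantee remains without any minimal signal condition. If the weights below $b_0$ have total mass $m^*$, every weight above a multiple of $\sqrt{b_0(b_0+m^*)}$ is selected. For a fixed convexity constant, both thresholds are optimal in order. The procedure screens two randomly perturbed copies of the response, and its correction for selection grows with the disagreement between the two runs rather than with the size of the selected model.

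**Keywords:** simplex constraint, support recovery, family-wise error, restricted strong convexity, hypercontractivity

## 1. Introduction

Portfolio weights, mixture proportions and spectral abundances are often estimated from the model
$$y=Xw^*+\xi,\qquad w^*\in\Delta:=\{w\in\mathbb R^p:\mathbf 1^\top w=1,\ w\ge0\},$$
where $X\in\mathbb R^{n\times p}$ is fixed and $\xi$ is noise of scale $\sigma$. The dimension $p\ge 2$ may be much larger than $n$. Write
$$S^*=\operatorname{supp}(w^*),\qquad s^*=|S^*|,\qquad b^*=\min_{j\in S^*}w_j^*.$$

We want an estimate $\widehat S$ with two properties. It should equal $S^*$ under weak conditions on $X$ and $b^*$. Since such conditions involve the unknown $w^*$, it should also stay inside $S^*$ when they fail.

### 1.1 Support recovery methods

Sign constraints regularize least squares without a penalty (Meinshausen, 2013; Slawski and Hein, 2013). Li et al. (2020) established this on the simplex and proposed thresholding and reweighting to obtain sparse solutions.

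The closest work is Chen et al. (2025). Their PERMITS algorithm alternates projected gradient steps with deletion of the smallest weight, and chooses a model by an information criterion. Their Theorem 15 gives exact recovery with probability $1-O(p^{-3})$ when the column correlations are at most $c/s^*$ and
$$b^*\gtrsim\sigma\sqrt{\frac{s^*\log p\,\log\log n}{n\mu}},\tag{1}$$
where $\mu$ is a restricted strong convexity constant. They ask whether restricted strong convexity can replace the incoherence assumption.

In unconstrained regression, signals of order $\sigma\sqrt{\log p/n}$ are known to suffice under sparse eigenvalue, restricted isometry or related conditions. The methods include multi-stage convex relaxation (Zhang, 2010, 2013; Fan et al., 2018), nonconvex penalties (Loh and Wainwright, 2017) and hard thresholding (Ndaoud, 2020; Zhang et al., 2025). In these theorems, as for PERMITS, the absence of false discoveries is guaranteed only when the recovery conditions hold.

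### 1.2 Methods with error control

Without constraints, unconditional error control is vacuous in high dimensions. If a column lies in the span of the others, every mean vector has a representation that omits it. Even within sparse classes, confidence sets generally cannot adapt to sparsity (Nickl and van de Geer, 2013; Cai and Guo, 2017). Meinshausen (2015) obtains bounds valid for every design by targeting the $\ell_1$-minimal coefficient vector, under rotation invariant noise. We know of no exact recovery guarantee for those bounds at the level $\sigma\sqrt{\log p/n}$.

On a convex parameter set, one can construct affine confidence bounds that are valid everywhere and tight on a prescribed subset (Donoho, 1994; Cai and Low, 2004; Armstrong and Kolesár, 2018). For us that subset is the unknown face of $\Delta$ containing $w^*$, and the usual ways of choosing it from data fall short:

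- A union bound over faces brings back the factor $\sqrt{s^*}$.
- Splitting the rows (Wasserman and Roeder, 2009) can destroy identifiability for a fixed design.
- Splitting by added noise (Tian and Taylor, 2018; Rasines and Young, 2023) is exact for Gaussian errors of known variance, but not for general sub-Gaussian errors.

We build instead on the principle that a stable selection needs little correction (Meinshausen and Bühlmann, 2010; Zrnic and Jordan, 2023; Zrnic and Fithian, 2024).

### 1.3 Proposal and contribution

We propose certified tail screening (CERTS), which uses neither $s^*$ nor $\mu$.

1. **Certified exact recovery.** CERTS recovers $S^*$ under restricted strong convexity alone when $b^*\gtrsim\sigma\mu^{-1}\sqrt{\log p/n}$. In the setting of Chen et al. (2025), this removes the factor $\sqrt{s^*\log\log n}$ from (1). The same procedure controls false discoveries for every design and every $w^*\in\Delta$. To our knowledge, no earlier procedure combines this signal strength with unconditional error control.

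2. **Selection without a minimal signal condition.** For a fixed convexity constant, we determine how the mass of weak weights affects selection of the others, with matching upper and lower bounds. When there are no weak weights, each of our confidence bounds is within a factor ten of the best possible for the given design.

3. **A limit of tail deletion.** Under restricted strong convexity alone, PERMITS with exact inner solutions does need the factor $\sqrt{s^*}$.

### 1.4 Outline of the paper

Section 2 describes the procedure. Section 3 states the guarantees and lower bounds, and Section 4 discusses what remains open. All proofs are in Appendix A.

### 1.5 Notations

For $a,b\in\mathbb R^n$, let $\langle a,b\rangle_n=a^\top b/n$ and $\|a\|_n^2=\langle a,a\rangle_n$. The columns of $X$ are $X_j$. After a common rescaling of $X$, $y$ and $\sigma$, we assume $\max_j\|X_j\|_n\le1$.

We write $[p]=\{1,\dots,p\}$, $\mathbb N=\{0,1,\dots\}$ and $w(A)=\sum_{j\in A}w_j$. The vector $e_j$ is a standard basis vector, $\mathbf 1_A$ is the indicator of $A$, and $\triangle$ is symmetric difference. The symbols $C$, $\lesssim$ and $\asymp$ refer to absolute constants. When an algorithm has several minimizers, it takes the one of least Euclidean norm.

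## 2. Methodology

The procedure takes an upper bound $\bar\sigma$ on the noise scale; Section 2.3 shows how to estimate one. Put
$$r=\bar\sigma\sqrt{\frac{\log p}{n}},\qquad\lambda=104\,r.$$

### 2.1 Reversible tail screening

We penalize small weights instead of deleting them, so a weight that is wrongly pushed to zero can return. Algorithm 1 is the multi-stage capped-$\ell_1$ scheme of Zhang (2010, 2013), run on the simplex. Its only role is to propose a face.

**Algorithm 1 (Reversible tail screening).** Input: a response $\tilde y$ and a threshold $\theta$.

1. Set $T^0=\emptyset$ and $J=\lceil\log_4(2p)\rceil+1$.
2. For $t=1,\dots,J$, compute
$$w^t=\arg\min_{w\in\Delta}\Big\{\tfrac12\|Xw-\tilde y\|_n^2+\lambda\sum_{j\notin T^{t-1}}w_j\Big\},\qquad T^t=\{j:w^t_j>\theta\}.$$
3. Return $(\widehat w,T)=(w^J,T^J)$.

### 2.2 Certification by two perturbed runs

Fix $c\in\{\pm e_1,\dots,\pm e_p\}$. For $z\in\mathbb R^n$, define
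$$\beta(z)=\min_j\{c_j-\langle z,X_j\rangle_n\},\qquad h_j(z)=c_j-\langle z,X_j\rangle_n-\beta(z)\ge0.$$
Every $w\in\Delta$ satisfies
$$c^\top w=\langle z,Xw\rangle_n+\beta(z)+h(z)^\top w,\qquad h(z)^\top w\ge0.\tag{2}$$
Thus $\langle z,y\rangle_n+\beta(z)$ is a lower bound on $c^\top w^*$ up to the noise term $\langle z,\xi\rangle_n$, whatever the design. We seek a short vector $z$ with small slack $h(z)^\top w^*$ that depends only weakly on the data.

Given $(\widehat w,T)$, we first round $\widehat w/\lambda$ to a vector $\nu\in\mathbb N^p$. For $j\in T$, set $\nu_j=\lceil\widehat w_j/\lambda\rceil\ge1$. With $M=\widehat w(T^c)$, choose the remaining entries by Lemma 12 so that
$$\nu(T^c)=\lceil M/\lambda\rceil,\qquad\Big\|\sum_{j\notin T}(\lambda\nu_j-\widehat w_j)X_j\Big\|_n\le2\lambda\lceil M/\lambda\rceil^{1/2}.\tag{3}$$
For $\gamma>0$, compute
$$d=\arg\min\Big\{\gamma c^\top d+\tfrac12\|Xd\|_n^2:\ \mathbf 1^\top d=0,\ d\ge-\lambda\nu\Big\},\qquad z=-Xd/\gamma.\tag{4}$$
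Inactive constraints do not affect $z$. We therefore record only
$$\nu'_j=\begin{cases}0,&j\in T\text{ and }d_j>-\lambda\nu_j,\\ \nu_j,&\text{otherwise.}\end{cases}\tag{5}$$

**Algorithm 2 (CERTS).** Input: $X$, $y$ and $\bar\sigma$.

1. Draw $\zeta,\zeta'\sim N(0,I_n)$, independently of each other and of $y$. Set $L_j=0$ and $U_j=1$ for all $j$.
2. For each integer $i\ge1$ with $\theta:=2^i\lambda\le1$, do the following.
   - Run Algorithm 1 on $y+9\bar\sigma\zeta$ to get $(\widehat w,T)$, and compute $\nu$.
   - Run Algorithm 1 on $y+9\bar\sigma\zeta'$ to get a second set $T'$.
   - For each $c\in\{\pm e_1,\dots,\pm e_p\}$ and each $\gamma\in\{2^l\lambda:l\in\mathbb N,\ 4^l\le p\}$, compute (4), (5) and
$$N=4+2\log_p i+|T\triangle T'|+\|\nu'\|_1,\qquad\Lambda=\langle z,y\rangle_n+\beta(z)-2r\sqrt N\,\|z\|_n.$$
     If $c=e_j$, set $L_j\leftarrow\max(L_j,\Lambda)$. If $c=-e_j$, set $U_j\leftarrow\min(U_j,-\Lambda)$.
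3. Return the intervals $[L_j,U_j]$ and the set $\widehat S=\{j:L_j>0\}$.

**Remark 1.** CERTS solves $O(p\log p\cdot\log(2+1/\lambda))$ convex quadratic programs over translated and scaled simplices. Such programs are solvable in polynomial time (Kozlov et al., 1979). We analyze their exact solutions and ignore finite precision.

### 2.3 Choice of the noise level

If no bound on $\sigma$ is available, let $\widehat w_n$ minimize $\|Xw-y\|_n$ over $\Delta$. Let $M_q$ be its mass outside its $q$ largest entries, and put
$$\widehat\sigma=3K\big(\|y-X\widehat w_n\|_n+M_q/\sqrt q\big).\tag{6}$$
Take $\bar\sigma$ to be $\widehat\sigma$ rounded up to an integer power of two, or $\bar\sigma=1$ if $\widehat\sigma=0$. Corollary 7 specifies $K$ and $q$.

## 3. Theoretical Properties

### 3.1 Conditions

We use two of the five conditions of Chen et al. (2025) and keep their labels.

**(C2)** For some $\mu>0$, we have $\|X\delta\|_n^2\ge\mu\|\delta\|_2^2$ for all $\delta$ in
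$$\mathcal C=\{\delta\in\mathbb R^p:\mathbf 1^\top\delta=0,\ \delta_j\ge0\text{ for }j\notin S^*\}.$$

This condition concerns only the true support. It survives duplication of an irrelevant column, which destroys incoherence and sparse eigenvalue conditions. Taking $\delta=e_l-e_j$ with $j\in S^*$ and $l\ne j$ shows that $\mu\le2$.

**(C3)** The errors are independent, and $\mathbb E e^{t\xi_i}\le e^{t^2\sigma^2/2}$ for all $i$ and all $t\in\mathbb R$.

The tail formulation in Chen et al. (2025) implies this one after multiplying $\sigma$ by an absolute constant. The errors need not be identically distributed.

### 3.2 Error control for every design

The first result bounds the cost of selection by the disagreement between two runs.

**Proposition 2.** *Suppose (C3) holds and $\tau\ge9\sigma$. Let $\Phi$ be a measurable map from $\mathbb R^n$ to subsets of $[p]$. With $\zeta,\zeta'$ as in Algorithm 2, put $T=\Phi(y+\tau\zeta)$ and $T'=\Phi(y+\tau\zeta')$. Suppose fixed measurable sets $\mathcal B_{A,B}\subset\mathbb R^n$ satisfy*
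$$\mathbb P(\xi\in\mathcal B_{A,B})\le\epsilon^2p^{-2|A\triangle B|}\qquad\text{for all }A,B\subset[p].$$
*Then $\mathbb P(\xi\in\mathcal B_{T,T'})\le e\,\epsilon$.*

**Theorem 3 (No False Discovery).** *Suppose (C3) holds and $\bar\sigma\ge\sigma$. For every design and every $w^*\in\Delta$, with probability at least $1-13p^{-3\bar\sigma^2/\sigma^2}$,*
$$L_j\le w_j^*\le U_j\quad\text{for all }j,\qquad\text{and hence}\qquad\widehat S\subset S^*.$$

**Remark 4.** Theorem 3 assumes no sparsity, signal strength or identifiability. On its event, the intervals cover every $w\in\Delta$ with $Xw=Xw^*$.

### 3.3 Variable selection consistency of CERTS

Under (C2), define the signal level and the weak mass by
$$b_0=\frac{17\lambda}{\mu}=\frac{1768\,\bar\sigma}{\mu}\sqrt{\frac{\log p}{n}},\qquad m^*=\sum_{j:\,w_j^*<b_0}w_j^*.$$
For $c=\pm e_j$, also define
$$\kappa(c)=\max\{-c^\top\delta:\delta\in\mathcal C,\ \|X\delta\|_n\le1\}\le\mu^{-1/2}.$$
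The following theorem is our main result.

**Theorem 5 (Certified Variable Selection).** *Suppose (C2) and (C3) hold and $\bar\sigma\ge\sigma$. With probability at least $1-17p^{-3}$, the conclusion of Theorem 3 and the following statements hold.*

*(i) We have $\max_j(U_j-L_j)\le C\sqrt{b_0(b_0+m^*)}$. Consequently,*
$$\Big\{j:w_j^*>C\sqrt{b_0(b_0+m^*)}\Big\}\subset\widehat S\subset S^*.$$

*(ii) If $b^*\ge b_0$, then $\widehat S=S^*$.*

*(iii) If $b^*\ge b_0$ and $\mu\ge2^{3-p}$, then for every $j$,*
$$w_j^*-L_j\le10\,r\,\kappa(e_j),\qquad U_j-w_j^*\le10\,r\,\kappa(-e_j).$$

**Remark 6.** The proof of Theorem 15 in Chen et al. (2025) works with $\|X_j\|_n=1$ and correlations at most $1/(16s^*)$. Since $\|\delta\|_1\le2\sqrt{s^*}\|\delta\|_2$ on $\mathcal C$, these assumptions give
$$\|X\delta\|_n^2\ge\|\delta\|_2^2-\frac{\|\delta\|_1^2}{16s^*}\ge\frac34\|\delta\|_2^2.$$
So (C2) holds with $\mu=3/4$. For $\bar\sigma\asymp\sigma$, part (ii) then improves (1) by the order $\sqrt{s^*\log\log n}$, and refitting on $\widehat S$ gives the oracle estimator.

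The gain also enlarges the admissible sparsity, because $s^*b^*\le1$. Condition (1) forces $s^*\lesssim\{n/(\sigma^2\log p)\}^{1/3}$. Part (ii) allows the exponent $1/2$.

**Corollary 7 (Unknown Noise Level).** *Suppose (C3) holds and the errors have a common variance of at least $\sigma^2/K^2$, where $K\ge1$ is known. There is a constant $c_K\in(0,1/2]$, depending only on $K$, with the following property. Assume $q:=\lfloor c_Kn/(4\log p)\rfloor\ge2$, and choose $\bar\sigma$ as in Section 2.3.*

*(i) For every design and every $w^*\in\Delta$, the conclusion of Theorem 3 holds with probability at least $1-15p^{-3}$.*

*(ii) If also (C2) holds and $s^*\le\mu q/2$, then with probability at least $1-C\log(2K)p^{-3}$ we have $\sigma\le\bar\sigma\le CK\sigma$, and all conclusions of Theorem 5 hold.*

### 3.4 Optimality

Each part of Theorem 5 has a corresponding lower bound. The competing procedures may be randomized, may know $\sigma$, and have no computational limit.

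**Theorem 8 (Lower Bounds).** *Let $\xi\sim N(0,\sigma^2I_n)$ and $\bar\sigma=\sigma$. In (i) and (ii), let $n\ge p\ge p_0$, where $p_0$ is an absolute constant.*

*(i) Let $\mu=1/8$, and let $k$ be an integer with $1\le k\le p^{1/3}$ and $(k+1)b_0\le1$. There is a design satisfying (C2) for all supports of size at most $k+2$, with the following property. Suppose a selector $\widetilde S$ satisfies $\mathbb P_w(\widetilde S\subset\operatorname{supp}w)\ge3/4$ for all $(k+2)$-sparse $w\in\Delta$. Then some $(k+2)$-sparse $w^*\in\Delta$ has*
$$m^*\asymp kb_0,\qquad w_1^*\asymp\sqrt{b_0(b_0+m^*)},\qquad\mathbb P_{w^*}(1\notin\widetilde S)\ge1/2.$$

*(ii) Let $\mu\in(0,1]$ and suppose $b:=\frac12\sigma\sqrt{\log p/(n\mu)}\le1/2$. There is a design satisfying (C2) for all supports on which every selector errs with probability at least $1/2$ for some $w^*$ with $b^*=b$.*

*(iii) Fix any design and any $w^*$ satisfying (C2) and $b^*\ge b_0$, and let $c=\pm e_j$. Suppose a statistic $\widetilde\Lambda$ satisfies $\mathbb P_w(\widetilde\Lambda>c^\top w)\le13p^{-3}$ for all $w\in\Delta$. Then*
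$$\mathbb P_{w^*}\big(c^\top w^*-\widetilde\Lambda\ge r\,\kappa(c)\big)\ge1-4/p.$$

The last result explains why we changed the algorithm. By *exact PERMITS* we mean the version that starts from $[p]$ and solves each restricted least squares problem exactly. It deletes a smallest weight at each step and returns one of the resulting iterates.

**Proposition 9.** *Let $\xi\sim N(0,\sigma^2I_n)$, $n\ge p$ and $4\le s\le p^{1/3}$. Put $b=\frac14\sigma\sqrt{2s\log p/n}$ and suppose $(s+1)b\le1$. There are a design with $X^\top X/n\succeq I/8$ and a vector $w^*$ with $s^*=s+1$ and $b^*=b$ for which, with probability tending to one as $p\to\infty$, every iterate of exact PERMITS vanishes at an element of $S^*$.*

Once $s$ exceeds an absolute constant, Theorem 5(ii) with $\bar\sigma=\sigma$ shows that CERTS recovers the support in this example.

## 4. Conclusion and Discussion

On the simplex, support recovery at the optimal order of signal strength is compatible with error control for every design. The constraint supplies the affine bounds (2), and two perturbed runs let us choose these bounds from the data without paying for the size of the support.

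Two questions remain. First, the threshold in Theorem 5(ii) scales as $1/\mu$, whereas the lower bound scales as $1/\sqrt\mu$. We therefore claim optimality of the selection thresholds only for $\mu$ bounded away from zero. Second, our constants are large, and we have not tested the procedure numerically. A practical version would need tighter calibration and an analysis of inexact solutions to (4).

## Appendix A. Technical Proofs

### A.1 Proof of Proposition 2

Let $Q_A=\mathbb P(T=A\mid\xi)$ and $\pi_A=\mathbb P(T=A)$. Lemma 10, applied to the indicator of $\{x:\Phi(Xw^*+x)=A\}$, gives $\|Q_A\|_{L^4}\le\sqrt{\pi_A}$.

Given $\xi$, the sets $T$ and $T'$ are independent and identically distributed. Hölder's inequality yields
$$\begin{aligned}\mathbb P(\xi\in\mathcal B_{T,T'})&=\sum_{A,B}\mathbb E\big[Q_AQ_B\mathbf 1\{\xi\in\mathcal B_{A,B}\}\big]\le\epsilon\sum_{A,B}\sqrt{\pi_A\pi_B}\,p^{-|A\triangle B|}\\&\le\epsilon\sum_{A,B}\frac{\pi_A+\pi_B}{2}\,p^{-|A\triangle B|}=\epsilon(1+1/p)^p\le e\,\epsilon.\qquad\blacksquare\end{aligned}$$

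### A.2 Proof of Theorem 3

We first show that $z$ is determined by $(T,\nu',c,\gamma)$. This is a compression argument in the spirit of Littlestone and Warmuth (1986).

For $A\subset[p]$ and $\omega\in\mathbb N^p$, consider minimizing the objective of (4) subject to
$$\mathbf 1^\top d=0,\qquad d_j\ge-\lambda\omega_j\ \text{ whenever }j\notin A\text{ or }\omega_j>0.$$
If minimizers exist, they share the same value of $Xd$, by strict convexity of the squared norm. In that case define $z(A,\omega,c,\gamma)=-Xd/\gamma$, and otherwise define it to be zero. These vectors are nonrandom.

For $(A,\omega)=(T,\nu')$, this problem is (4) with some inactive constraints removed; here we use that $\nu_j\ge1$ on $T$. The solution of (4) remains a local minimizer, and hence a global one. The vector computed by CERTS is therefore $z(T,\nu',c,\gamma)$.

Fix a level $i$ and put $\varrho=\bar\sigma^2/\sigma^2\ge1$. Let $\mathcal B_{A,B}$ be the set of noise vectors such that, for some $(\omega,c,\gamma)$ and $z=z(A,\omega,c,\gamma)$,
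$$|\langle z,\xi\rangle_n|>2r\big(4+2\log_pi+|A\triangle B|+\|\omega\|_1\big)^{1/2}\|z\|_n.$$
By (C3), each such inequality has probability at most
$$2p^{-8\varrho}\,i^{-4}\,p^{-2|A\triangle B|}\,p^{-2\|\omega\|_1}.$$
There are at most $2p^2$ pairs $(c,\gamma)$, and $\sum_{\omega\in\mathbb N^p}p^{-2\|\omega\|_1}=(1-p^{-2})^{-p}\le2$. Hence
$$\mathbb P(\xi\in\mathcal B_{A,B})\le8p^{-6\varrho}\,i^{-4}\,p^{-2|A\triangle B|}.$$

Apply Proposition 2 with $\tau=9\bar\sigma$ and sum over $i$. Since $e\sqrt8\sum_ii^{-2}<13$, with probability at least $1-13p^{-3\varrho}$ every pair $(z,N)$ computed by CERTS satisfies
$$|\langle z,\xi\rangle_n|\le2r\sqrt N\|z\|_n.\tag{7}$$
By (2),
$$c^\top w^*-\Lambda=h(z)^\top w^*-\langle z,\xi\rangle_n+2r\sqrt N\|z\|_n.$$
On the event (7), it follows that
$$0\le c^\top w^*-\Lambda\le h(z)^\top w^*+4r\sqrt N\|z\|_n.\tag{8}$$
The left inequality proves the theorem. It applies equally to any $w\in\Delta$ with $Xw=Xw^*$. $\blacksquare$

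### A.3 Proof of Theorem 5

If $b_0>1$, part (i) follows from Theorem 3 and the other parts are vacuous. So assume $b_0\le1$. Since $\mu\le2$, CERTS visits a level $i$ with
$$4\lambda/\mu\le\theta=2^i\lambda<8\lambda/\mu.\tag{9}$$
We work at this level, on the event that (7) holds and Lemma 11 holds for both runs. This event has probability at least $1-17p^{-3}$. Let $u$ be the vector that Lemma 11 provides for the first run. Fix $c=\pm e_j$, and write $v=\lambda\nu$ and $h=h(z)$.

We record two consequences of optimality in (4). The gradient of its objective has entries $\gamma(c_l-\langle z,X_l\rangle_n)$. By the KKT conditions, these entries are minimal wherever $d_l+v_l>0$. Thus
$$h_l(d_l+v_l)=0\quad\text{for all }l.\tag{10}$$
Summing over $l$ and using $\mathbf 1^\top d=0$ gives
$$0\le h^\top v=-h^\top d=-c^\top d-\|Xd\|_n^2/\gamma.\tag{11}$$

**Part (i).** Put $\rho=\sqrt{\lambda(\theta+m^*)}\ge\lambda$. Since $m^*\le pb_0$, we have $4\le\mu\rho^2/\lambda^2\le8+17p$. The grid therefore contains a value $\gamma\asymp\rho\sqrt\mu$, which we now fix. We bound in turn the three quantities $\|z\|_n$, $h^\top w^*$ and $N$ that appear in (8).

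*Step 1: the norm of $z$.* Suppose $x_l\ge0$ for all $l\notin S^*$. For $j_0\in S^*$, the vector $x-(\mathbf 1^\top x)e_{j_0}$ lies in $\mathcal C$. By (C2) and $\mu\le2$,
$$\|x\|_2\le3\mu^{-1/2}\big(\|Xx\|_n+|\mathbf 1^\top x|\big).\tag{12}$$

Let $\bar v$ equal $\widehat w$ on $T$ and $v$ off $T$. Since $\widehat w_l>\theta>\lambda$ on $T$, we have $\bar v\le v\le2\bar v$. Put $\eta=\bar v-u$. Lemma 11 and (3) give
$$\|X\eta\|_n\le\sqrt{7\lambda m^*}+2\lambda\sqrt{1+35m^*/\lambda}\lesssim\rho,\qquad|\mathbf 1^\top\eta|\le\lambda\le\rho.$$

The vector $u$ vanishes off $S^*$, and $\bar v+d/2\ge(v+d)/2\ge0$. So (12) applies to both $\eta$ and $\eta+d/2$, and yields
$$\|\eta\|_2\lesssim\rho/\sqrt\mu,\qquad\|d\|_2\lesssim(\rho+\|Xd\|_n)/\sqrt\mu.$$
By (11), $\|Xd\|_n^2\le\gamma\|d\|_2\lesssim\rho(\rho+\|Xd\|_n)$. Hence
$$\|Xd\|_n\lesssim\rho,\qquad\|d\|_2\lesssim\rho/\sqrt\mu,\qquad\|z\|_n\lesssim1/\sqrt\mu.\tag{13}$$

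*Step 2: the slack.* By (11), $h^\top v\le\|d\|_2$. Since $|\beta(z)|\le1+\|z\|_n$,
$$|h^\top\eta|\le\|\eta\|_2+\|z\|_n\|X\eta\|_n+|\beta(z)|\,|\mathbf 1^\top\eta|\lesssim\rho/\sqrt\mu.$$
Using $h\ge0$, $w^*\le2u$ and $u=\bar v-\eta$, we obtain
$$h^\top w^*\le2h^\top v+2|h^\top\eta|\lesssim\rho/\sqrt\mu.\tag{14}$$

*Step 3: the size of $N$.* If $l\in T$ and $\nu_l'>0$, then $|d_l|=\lambda\nu_l>\theta$, so $\nu'_l\le d_l^2/(\lambda\theta)$. By (3), (9), (13) and Lemma 11,
$$\|\nu'\|_1\le1+\frac{35m^*}{\lambda}+\frac{\|d\|_2^2}{\lambda\theta}\lesssim\frac{\rho^2}{\lambda^2}.$$
Lemma 11 for the two runs gives $|T\triangle T'|\le28m^*/\theta\lesssim\rho^2/\lambda^2$. Also, $2\log_pi\le2^i=\theta/\lambda\le\rho^2/\lambda^2$. Therefore $r\sqrt N\lesssim\rho$.

Inserting this bound, (13) and (14) into (8) gives
$$c^\top w^*-\Lambda\lesssim\rho/\sqrt\mu\asymp\sqrt{b_0(b_0+m^*)}.$$
This holds for both signs of every $e_j$, which proves (i).

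**Parts (ii) and (iii).** Now $m^*=0$. Lemma 11 gives $T=T'=S^*$ and $M=0$, so $\nu$ vanishes off $S^*$. Take $\gamma=\lambda$. Then $d\in\mathcal C$, and (11) implies
$$\|Xd\|_n^2\le-\lambda c^\top d\le\lambda\kappa(c)\|Xd\|_n.$$
Thus $\|z\|_n\le\kappa(c)$ and $\|d\|_2\le\lambda/\mu<\theta$.

Since $v_l>\theta$ on $T$, no constraint indexed by $T$ is active. Hence $\nu'=0$, and $h$ vanishes on $S^*$ by (10). Inequality (8) now gives
$$c^\top w^*-\Lambda\le4r\sqrt{4+2\log_pi}\;\kappa(c).\tag{15}$$

We have $4+2\log_pi\le4+2^i\le16/\mu$. The right side of (15) is therefore at most $16r/\mu<b_0$. It follows that $L_j>0$ for all $j\in S^*$, which together with $\widehat S\subset S^*$ proves (ii).

If $\mu\ge2^{3-p}$, then (9) gives $i<p$. The right side of (15) is then at most $4\sqrt6\,r\kappa(c)\le10r\kappa(c)$, which proves (iii). $\blacksquare$

### A.4 Proof of Corollary 7

We use Corollary 2.4 of Rudelson and Vershynin (2013). It states that if $Z$ has independent centered entries of variance one and sub-Gaussian norm at most $K'$, then for every fixed matrix $A$ and vector $a$,
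$$\mathbb P\big(\|AZ-a\|_2<\tfrac12\|A\|_F\big)\le2\exp\Big(-\frac{c_0\|A\|_F^2}{K'^4\|A\|_{\rm op}^2}\Big),$$
where $c_0>0$ is absolute. Apply this to the standardized errors, for which $K'\le CK$. We obtain $c_K\in(0,1/2]$ such that every orthogonal projection $\Pi$ of rank at least $n/2$ satisfies
$$\mathbb P\big(\|\Pi y\|_n<\sigma/(3K)\big)\le2e^{-c_Kn}.$$

**Part (i).** Note that $2q\le n/2$. Take a union bound over the at most $p^{2q}$ subspaces spanned by $2q$ columns, with repetitions allowed. Except with probability $2e^{-c_Kn/2}\le2p^{-4}$, every $2q$-sparse $w$ has $\|y-Xw\|_n\ge\sigma/(3K)$.

By Lemma 12(a), applied to the tail of $\widehat w_n$, some $2q$-sparse $w$ satisfies $\|X(w-\widehat w_n)\|_n\le M_q/\sqrt q$. Hence $\widehat\sigma\ge\sigma$ on the preceding event. Apply Theorem 3 to every power of two that is at least $\sigma$. The total failure probability is at most
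$$2p^{-4}+13\sum_{l\ge0}p^{-3\cdot4^l}\le15p^{-3}.$$

**Part (ii).** Since $q\ge2$, we have $n\ge16\log p$. By (C3), with probability at least $1-Cp^{-3}$,
$$\|\xi\|_n\le3\sigma,\qquad\|X^\top\xi/n\|_\infty\le3\sigma\sqrt{\log p/n}.$$
Let $\delta=\widehat w_n-w^*\in\mathcal C$. Optimality gives $\|y-X\widehat w_n\|_n\le\|\xi\|_n$, and therefore
$$\mu\|\delta\|_2^2\le2\|X^\top\xi/n\|_\infty\|\delta\|_1.$$
Since $\|\delta\|_1\le2\sqrt{s^*}\|\delta\|_2$ and $s^*\le\mu q/2\le q$,
$$M_q\le\|\delta\|_1\lesssim\frac{s^*\sigma}{\mu}\sqrt{\frac{\log p}{n}}\lesssim\sigma\sqrt q.$$
By (6), $\bar\sigma\le CK\sigma$. Now apply Theorem 5 to each of the $O(\log 2K)$ powers of two in $[\sigma,CK\sigma]$. $\blacksquare$

### A.5 Proof of Theorem 8

**Part (i).** We use the standard sparse-mixture argument for linear functionals; see, for example, Collier et al. (2017).

Choose disjoint sets $G_0,G_1\subset\{3,\dots,p\}$, each of size $g=\lfloor(p-2)/2\rfloor$. Set
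$$a=\frac1{2\sqrt{k+2}},\qquad B=I+a\,e_1\mathbf 1_{G_0}^\top,\qquad X=\sqrt{n/2}\begin{pmatrix}B\\0\end{pmatrix}.$$
The columns satisfy $\|X_j\|_n\le1$. For a support of size at most $k+2$ and $\delta\in\mathcal C$, we have $|\delta(G_0)|\le\|\delta\|_1/2\le\sqrt{k+2}\,\|\delta\|_2$. Hence $\|B\delta\|_2\ge\|\delta\|_2/2$, and (C2) holds with $\mu=1/8$.

Put $\epsilon=r/2$, so that $\epsilon<b_0$ and $\epsilon\asymp b_0$. For $l=0,1$, let $A_l$ be a uniform $k$-subset of $G_l$. Consider the random elements of $\Delta$
$$w^{(0)}=(1-k\epsilon)e_2+\epsilon\mathbf 1_{A_0},\qquad w^{(1)}=ak\epsilon\,e_1+(1-k\epsilon)e_2+(1-a)\epsilon\mathbf 1_{A_1}.$$
In both cases the first two entries of $Bw^{(l)}$ are $ak\epsilon$ and $1-k\epsilon$.

Let $P_l$ be the resulting mixture law of $y$. Let $Q$ be the Gaussian law with covariance $\sigma^2I_n$, the same first two means, and all other means zero. With $A_l'$ an independent copy of $A_l$,
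$$1+\chi^2(P_l\|Q)\le\mathbb E\,p^{|A_l\cap A_l'|/8}\le\Big(1+\frac{kp^{1/8}}{g}\Big)^k\le\exp\Big(\frac{k^2p^{1/8}}g\Big).$$
The middle inequality follows by expanding $\prod_{j\in A_l}(1+p^{1/8}\mathbf 1\{j\in A_l'\})$ and using $\mathbb P(F\subset A_l')\le(k/g)^{|F|}$.

The last bound tends to one uniformly over $k\le p^{1/3}$. So $\mathrm{TV}(P_0,P_1)\le1/4$ for $p\ge p_0$. By assumption, $P_0(1\in\widetilde S)\le1/4$. Thus $P_1(1\in\widetilde S)\le1/2$, and some realization $w^*$ of $w^{(1)}$ has $\mathbb P_{w^*}(1\notin\widetilde S)\ge1/2$.

For this vector, $w_2^*\ge b_0$, so $(1-a)k\epsilon\le m^*\le k\epsilon$. Finally, $w_1^*=ak\epsilon\asymp\sqrt k\,b_0\asymp\sqrt{b_0(b_0+m^*)}$.

**Part (ii).** This is the usual Fano argument. Let $X$ be $\sqrt{n\mu}\,I_p$ padded with zero rows. The $p-1$ vectors $(1-b)e_1+be_j$, $j\ge2$, have distinct supports. Their pairwise Kullback–Leibler divergences equal $n\mu b^2/\sigma^2=\frac14\log p$. The maximal error probability is therefore at least
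$$1-\frac{\frac14\log p+\log2}{\log(p-1)}\ge\frac12\qquad\text{for }p\ge p_0.$$

**Part (iii).** Let $\delta\in\mathcal C$ attain $\kappa(c)$, and put $w=w^*+r\delta$. Since $r\|\delta\|_2\le r/\sqrt\mu\le b^*$, we have $w\in\Delta$. Also $c^\top w=c^\top w^*-r\kappa(c)$, and
$$\mathbb E_w\big[(d\mathbb P_{w^*}/d\mathbb P_w)^2\big]=\exp(nr^2\|X\delta\|_n^2/\sigma^2)\le p.$$
By Cauchy–Schwarz, $\mathbb P_{w^*}(\widetilde\Lambda>c^\top w)\le(13p^{-3}\cdot p)^{1/2}\le4/p$. $\blacksquare$

### A.6 Proof of Proposition 9

Let $G=\{2,\dots,s+1\}$ and $B=I-s^{-1/2}e_1\mathbf 1_G^\top$. Let $X$ be $\sqrt{n/2}\,B$ padded with zero rows. Then $\|X_j\|_n\le1$. Since $B^{-1}=I+s^{-1/2}e_1\mathbf 1_G^\top$ has norm at most two, $X^\top X/n\succeq I/8$. Take $w^*=be_1+s^{-1}(1-b)\mathbf 1_G$, so that $b^*=b$.

Put $a=\sigma\sqrt{2\log p/n}$, so that $b=\sqrt s\,a/4\ge a/2$. The variables $\eta_j=\sqrt{2/n}\,\xi_j$, $j\in[p]$, are independent $N(0,a^2/\log p)$. With probability tending to one,
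$$|\eta_1|\le a/2,\qquad\sum_{j\in G}|\eta_j|\le sa/8,\qquad\#\{j\notin S^*:\eta_j\ge a\}\ge6s.$$
The first two bounds follow from Markov's inequality. The third holds because the count is binomial with mean of order $\sqrt{p/\log p}\gg s$. We work on this event.

Let $\widehat w_n$ be the unique least squares solution on $\Delta$. Put $\delta=\widehat w_n-w^*$ and $g=\eta-B\delta$. By the KKT conditions, there is $\alpha$ with $(B^\top g)_j\le\alpha$ for all $j$, with equality on the support of $\widehat w_n$.

Suppose the first entry of $\widehat w_n$ is positive. Then $g_1=\alpha$, and the KKT conditions read
$$\begin{aligned}\delta_1&=\eta_1-\alpha+\delta(G)/\sqrt s,\\ \delta_j&=\max\{-w_j^*,\ \eta_j-(1+s^{-1/2})\alpha\}&&(j\in G),\\ \delta_j&=\max\{0,\ \eta_j-\alpha\}&&(j\notin S^*).\end{aligned}$$

- If $\alpha<a/2$, then $\delta((S^*)^c)\ge3sa$, $\delta(G)\ge-9sa/8$ and $\delta_1\ge-b\ge-sa$. This contradicts $\mathbf 1^\top\delta=0$.
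- If $\alpha\ge a/2$, then $\delta_j\le|\eta_j|-a/2$ on $G$, so $\delta(G)\le-3sa/8$. Hence $\delta_1\le-3\sqrt s\,a/8<-b$, which contradicts $\widehat w_n\ge0$.

So the first entry of $\widehat w_n$ is zero. While index 1 remains in the working set, exact PERMITS deletes only zero entries, which leaves the unique minimizer unchanged. Every iterate therefore vanishes at $1\in S^*$. $\blacksquare$

### A.7 Technical Lemmas

The first lemma follows the classical pattern of a fourth-moment expansion and tensorization (Bonami, 1970; O'Donnell, 2014, Chapters 9–10).

**Lemma 10 (Hypercontractivity).** *Suppose (C3) holds, $\tau\ge9\sigma$, and $\zeta\sim N(0,I_n)$ is independent of $\xi$. Every bounded measurable $F\ge0$ satisfies*
$$\big\|\mathbb E[F(\xi+\tau\zeta)\mid\xi]\big\|_{L^4}\le\|F(\xi+\tau\zeta)\|_{L^2}.$$

**Proof.** First let $n=1$. Let $\phi_x$ be the $N(x,\tau^2)$ density, let $\xi'$ be an independent copy of $\xi$, and let $\psi=\mathbb E\phi_{\xi'}$ be the density of $\xi+\tau\zeta$. By Jensen's inequality,
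$$\int\frac{\phi_x^2}{\psi}\le\mathbb E\int\frac{\phi_x^2}{\phi_{\xi'}}=\mathbb E\,e^{(x-\xi')^2/\tau^2}.$$

Let $a$ and $V$ be the mean and variance of $F$ under $\psi$. Put
$$Z=\int F\phi_\xi-a=\int(F-a)(\phi_\xi/\psi-1)\psi.$$
Then $\mathbb EZ=0$, and Cauchy–Schwarz gives $Z^2\le V(\int\phi_\xi^2/\psi-1)$. With $D=\xi-\xi'$, it follows that
$$\mathbb EZ^4\le V^2\,\mathbb E(e^{D^2/\tau^2}-1)^2\le V^2\big(\mathbb Ee^{2D^2/\tau^2}-1\big).$$
For an independent standard normal $G$, (C3) gives
$$\mathbb Ee^{2D^2/\tau^2}=\mathbb Ee^{2GD/\tau}\le\mathbb Ee^{4\sigma^2G^2/\tau^2}\le(1-8/81)^{-1/2}\le17/16.$$
Thus $\mathbb EZ^4\le V^2/16$ and $\mathbb EZ^2\le V/4$. Using $4aZ^3\le2a^2Z^2+2Z^4$, we conclude that
$$\mathbb E(a+Z)^4\le a^4+8a^2\mathbb EZ^2+3\mathbb EZ^4\le(a^2+V)^2.$$
This is the claim for $n=1$.

For general $n$, use induction. Split the coordinates into two nonempty blocks, with Gaussian smoothing operators $R_1$ and $R_2$. Let $x_1,x_2$ have the laws of the two blocks of $\xi$, and let $u_1,u_2$ have the laws of the two blocks of $\xi+\tau\zeta$. Then
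$$\|R_1R_2F\|_{L^4(x_1,x_2)}\le\big\|\,\|R_2F\|_{L^2(u_1)}\big\|_{L^4(x_2)}\le\big\|\,\|R_2F\|_{L^4(x_2)}\big\|_{L^2(u_1)}\le\|F\|_{L^2(u_1,u_2)}.$$
The outer inequalities use the induction hypothesis, and the middle one is Minkowski's integral inequality. $\blacksquare$

The next lemma adapts the contraction argument of Zhang (2010, 2013). On the simplex the error automatically lies in $\mathcal C$, so no sparse eigenvalue condition is needed.

**Lemma 11 (Screening).** *Suppose (C2) and (C3) hold, $\bar\sigma\ge\sigma$, and $4\lambda/\mu\le\theta<8\lambda/\mu$. Let $H=\{j:w_j^*\ge b_0\}$. Let $(\widehat w,T)$ be the output of Algorithm 1 on $\tilde y=y+9\bar\sigma\zeta$. With probability at least $1-2p^{-3}$, there is $u\in\Delta$, supported on $S^*$ and satisfying $w^*\le2u$, such that*
$$|T\triangle H|\le14m^*/\theta,\qquad\|X(\widehat w-u)\|_n^2\le7\lambda m^*,\qquad\widehat w(T^c)\le35m^*.$$

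**Proof.** The noise $\tilde\xi=\xi+9\bar\sigma\zeta$ satisfies (C3) with $82\bar\sigma^2$ in place of $\sigma^2$. For every fixed $a\in\mathbb R^n$,
$$\mathbb P\big(|\langle a,\tilde\xi\rangle_n|>\tfrac\lambda4\|a\|_n\big)\le2p^{-4}.\tag{16}$$

*Step 1: the reference point.* Let $V\subset\mathcal C$ be the space of zero-sum vectors supported on $H$, and let $\Pi$ be the orthogonal projection onto $XV$. By (C2), there is a unique $\delta^\circ\in V$ with $X\delta^\circ=\Pi\tilde\xi$. It is linear in $\tilde\xi$ and satisfies $\|\delta^\circ\|_2\le\|\tilde\xi\|_n/\sqrt\mu$. Hence $\delta_j^\circ=\langle a_j,\tilde\xi\rangle_n$ for fixed vectors $a_j$ with $\|a_j\|_n\le\mu^{-1/2}$. Put $u=w^*+\delta^\circ$.

Fix $j_0\in H$, or any $j_0$ if $H$ is empty, and define
$$g_j=-\langle(I-\Pi)(X_j-X_{j_0}),\tilde\xi\rangle_n.$$
The vector $g$ vanishes on $H$. It differs by a multiple of $\mathbf 1$ from the gradient of $\frac12\|Xw-\tilde y\|_n^2$ at $u$.

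Apply (16) once for each $j$. With probability at least $1-2p^{-3}$,
$$|\delta_j^\circ|\le\frac{\lambda}{4\sqrt\mu}\le\frac\lambda\mu\quad(j\in H),\qquad|g_j|\le\frac\lambda2\quad(j\notin H).$$
On this event, $u_j\ge16\lambda/\mu\ge2\theta$ on $H$, while $u_j=w_j^*$ off $H$. Thus $u\in\Delta$, its support is $S^*$, and $w^*\le2u$.

*Step 2: one iteration.* Write $A=T^{t-1}$, $D_t=|T^t\triangle H|$ and $\delta=w^t-u\in\mathcal C$. First-order optimality of $w^t$ gives
$$\|X\delta\|_n^2\le\sum_j-\big(g_j+\lambda\mathbf 1\{j\notin A\}\big)\delta_j.$$
The summand is zero on $A\cap H$, and at most $\lambda|\delta_j|$ on $A\triangle H$. Off $A\cup H$, it is at most $\frac32\lambda w_j^*-\frac12\lambda w_j^t$. By (C2),
$$\lambda\sum_{j\in A\triangle H}|\delta_j|\le\lambda\sqrt{D_{t-1}}\,\|\delta\|_2\le\frac{\lambda^2D_{t-1}}{2\mu}+\frac12\|X\delta\|_n^2.$$
Combining these bounds,
$$\|X\delta\|_n^2+\lambda\,w^t\big((A\cup H)^c\big)\le3\lambda m^*+\lambda^2D_{t-1}/\mu.\tag{17}$$

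Each $j\in T^t\triangle H$ either has $|\delta_j|\ge\theta/2$, or lies outside $H$ and has $w_j^*\ge\theta/2$. By (17), (C2) and $\lambda/(\mu\theta)\le1/4$,
$$D_t\le\frac{2m^*}\theta+\frac{4\|\delta\|_2^2}{\theta^2}\le\frac{5m^*}\theta+\frac{D_{t-1}}4.$$

*Step 3: conclusion.* Iterating gives $D_t\le\frac{20}3m^*/\theta+4^{-t}p$. For $t\in\{J-1,J\}$, the last term is at most $1/2$. Since $D_t$ is an integer, $D_t\le14m^*/\theta$ for these two values of $t$. This proves the first bound.

The right side of (17) at $t=J$ is then at most $7\lambda m^*$, which proves the second bound.

Finally, an index outside $T$ lies in $(T^{J-1}\cup H)^c$, in $H\setminus T$, or in $T^{J-1}\setminus H$, and its weight is at most $\theta$. Hence
$$\widehat w(T^c)\le7m^*+\theta(D_J+D_{J-1})\le35m^*.\qquad\blacksquare$$

The last lemma is the greedy form of Maurey's approximation argument (Pisier, 1981).

**Lemma 12 (Rounding).** *(a) Let $\bar x$ be a convex combination of the columns $X_j$, $j\in A$. For every integer $q\ge1$, a greedy search finds $j_1,\dots,j_q\in A$ with $\|\sum_{l\le q}(X_{j_l}-\bar x)\|_n\le\sqrt q$.*

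*(b) Nonnegative integers satisfying (3) can be found in polynomial time.*

**Proof.** (a) Draw $j$ according to the weights defining $\bar x$. For every $a\in\mathbb R^n$, we have $\mathbb E\|a+X_j-\bar x\|_n^2\le\|a\|_n^2+1$. Choosing the best index at each step therefore raises the squared norm of the partial sum by at most one.

(b) For $j\notin T$, start from $\nu_j=\lfloor\widehat w_j/\lambda\rfloor$. Let $\phi_j$ be the fractional part of $\widehat w_j/\lambda$, and let $\phi=\sum_{j\notin T}\phi_j$. If $\phi=0$, then (3) already holds.

Otherwise, apply (a) with $\bar x=\phi^{-1}\sum_{j\notin T}\phi_jX_j$ and $q=\lceil\phi\rceil\le\min(p,\lceil M/\lambda\rceil)$. Add one to $\nu_{j_l}$ for each $l$. Then $\nu(T^c)=\lceil M/\lambda\rceil$, and the error in (3) equals
$$\lambda\Big\|\sum_{l\le q}X_{j_l}-\phi\bar x\Big\|_n\le\lambda(\sqrt q+1)\le2\lambda\sqrt q.\qquad\blacksquare$$
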